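\documentclass[letterpaper,10pt,journal,onecolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cCf}{\cC_{\mathrm{full}}}
\newcommand{\ep}{\epsilon}
\newcommand{\T}{^\top}
\newcommand{\zeq}{z^{\mathrm{eq}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Converse Theorem and a Universal Timescale Threshold for Robust Safety of Singularly Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

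\begin{document}
\maketitle

\begin{abstract}
Barrier functions for singularly perturbed systems are usually obtained by lifting a certificate of a reduced-order model. This requires the fast dynamics to converge to an equilibrium, and it gives only sufficient conditions. We remove both limitations for robust safety in compact sets. For any locally bounded, possibly set-valued, right-hand side, we prove that safety with a robustness margin that is uniform for small values of the timescale parameter $\ep$ is equivalent to the existence of a smooth barrier function $H+\ep\chi$ whose two terms satisfy robust linear inequalities that do not involve $\ep$. The fast dynamics may be multistable, oscillatory, or discontinuous. We also determine how much timescale separation is needed. If the fast state has dimension $p$, safety with margin $\delta\le1$ at a single $\ep\le c\,\delta^{p+2}$ implies safety at every such $\ep$, with margin $\delta/4$ and in a set enlarged by $\delta/2$. The constant $c$ depends only on the dimensions and on bounds on the slow velocity and the fast state. For $p\ge2$, the exponent $p+2$ is optimal, already with three slow states. Finally, for bounded Lipschitz control systems with additive disturbances, if any causal controller achieves margin $\delta$ at a single $\ep\le c'\delta^{p+3}$, then one sampled-data controller, run on the fast clock, achieves margin $\delta/32$ at every such $\ep$, in a set enlarged by $\delta$.
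\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) reduce safety, a property of all trajectories over an infinite horizon, to a pointwise inequality~\cite{ames2017}. They are hard to find for large systems. A common remedy is to design them on a simplified model and then transfer the guarantee to the full one (see the survey~\cite{cohen2024} and the recent work~\cite{ames2026}).

When the neglected dynamics are fast, this transfer can be based on singular perturbation theory. Di Gregorio, Carnevale, and Notarstefano~\cite{source}, extending their paper~\cite{sourceconf}, combine a reduced-order CBF with a Lyapunov function of the fast subsystem. For small values of the timescale parameter $\ep$, they obtain forward invariant sets that grow as $\ep$ decreases and recover the reduced-order safe set in the limit. They assume a differentiable policy, a differentiable and globally exponentially stable fast equilibrium, and constraints on the slow state only. The work in~\cite{krishnamurthy2026} treats uncertain parameters and constraints on the fast state, again with an exponentially stable fast equilibrium, while~\cite{dallanese2026} studies two-timescale safety filters in networks. For the related problem of convergence, \cite{carnevale2026} bounds the admissible timescale parameter in terms of contraction constants. These results give sufficient conditions, and they rely on the convergence of the fast subsystem.

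Two other research directions are relevant. The first one concerns fast dynamics that do not settle. Averaging over invariant measures~\cite{artstein1996} and related methods~\cite{teel2003,alvarez2010} replace the reduced-order model with an averaged one. Without ergodicity, however, pooling all invariant measures ignores which of them can be reached from the initial state, and this can decide whether the system is safe. The second direction concerns converse theorems, which construct barrier functions for safe or robustly safe systems~\cite{wisniewski2016,ratschan2018,liu2022,maghenem2022,mestres2024}. They apply to one value of $\ep$ at a time and do not relate the certificates, or the safety properties, at different values.

This paper characterizes robust safety under timescale separation without any stability, ergodicity, or continuity assumption. We require only that the right-hand side is locally bounded and that the trajectories of interest are confined to a compact set. First, we show that below a threshold of order $\delta^{p+2}$, where $\delta$ is the robustness margin and $p$ is the dimension of the fast state, safety at one value of $\ep$ implies safety at all the others, with margin $\delta/4$ and in a set enlarged by $\delta/2$. Second, we show that certificates of the form $H+\ep\chi$ are necessary and sufficient for safety with a margin uniform in small $\ep$. As a consequence, forward invariance, nesting, and recovery, the three properties established in~\cite{source}, hold for every such system, and the recovered set is the largest robustly safe one. Third, we prove that the exponent $p+2$ is optimal for every $p\ge2$. Fourth, for bounded Lipschitz control systems with additive disturbances, we prove a counterpart of the first result for controller synthesis, with exponent $p+3$. We do not know whether this last exponent is optimal.

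The proofs use several known ideas. Barrier functions are built from perturbed reachable sets in~\cite{ratschan2018,liu2022,maghenem2022}. The form $H+\ep\chi$ is that of a perturbed test function~\cite{evans1989}, and it parallels the gain and bias of a multichain decision process~\cite{howard1960}. Functions that are monotone along a flow are central to Conley's theory~\cite{conley1978}, and suprema of path integrals yield subsolutions as in~\cite{mane1996}. Lengths of chains are bounded by covering numbers in~\cite{richeson2008}, and cycle removal is standard for mean payoff games~\cite{zwick1996}. The synthesis result uses control with a guide~\cite{krasovskii1988} and a finite abstraction placed between two disturbance levels, as in~\cite{liu2017}. The new step is to extract, from safety at one value of $\ep$, a pair $(H,\chi)$ whose bounds do not depend on that value.

Section~\ref{sec:prelim} recalls a basic invariance criterion. Section~\ref{sec:problem} formulates the problem and defines the certificates, and Section~\ref{sec:scenarios} describes two settings that call for them. Section~\ref{sec:main} states the main results and interprets them on a toy example, while Section~\ref{sec:synthesis} addresses controller synthesis. The theorems are proved in the Appendix.

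\paragraph*{Notation}
The Euclidean norm is $|\cdot|$. For $\xi=(x,z)\in\R^n\times\R^p$, we set $\|\xi\|:=\max\{|x|,|z|\}$, and $\B$ is the closed unit ball of this norm. Velocities are split as $v=(v_x,v_z)$. Partial gradients are $\nabla_x$ and $\nabla_z$, and $*$ is convolution. For $y\in\R^2$, we set $Jy:=(-y_2,y_1)$.

\section{Preliminaries on Barrier Functions}\label{sec:prelim}

A solution of a differential inclusion $\dot\xi\in G(\xi)$ is a locally absolutely continuous function, defined on an interval starting at $t=0$, that satisfies the inclusion almost everywhere. A set is \emph{forward invariant} if every solution starting in it remains in it on its whole domain. We use the following standard criterion, which needs no regularity of $G$.

\begin{lemma}\label{lem:inv}
Let $\cO$ be open, let $V$ be continuously differentiable, and suppose that $\cD:=\{\xi\in\cO\mid V(\xi)\ge0\}$ is compact. If, for some $\gamma>0$, it holds $\nabla V(\xi)\T v\ge-\gamma V(\xi)$ for all $\xi\in\cO$ and $v\in G(\xi)$, then $\cD$ is forward invariant.
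\end{lemma}

\begin{IEEEproof}
Suppose that a solution from $\cD$ is outside $\cD$ at time $t_2$, and let $t_1$ be the last earlier time at which it is in $\cD$. Right after $t_1$, the solution lies in $\cO\setminus\cD$, where $V<0$ and thus $\dot V>0$. This contradicts $V\ge0$ at time $t_1$.
\end{IEEEproof}

\section{Robust Safety under Timescale Separation: Problem Statement}\label{sec:problem}

We study interconnections described by
\begin{align}\label{eq:sys}
(\dot x,\ep\dot z)\in F(x,z),
\end{align}
with slow state $x\in\R^n$, fast state $z\in\R^p$, and timescale parameter $\ep>0$. A plant $\dot x=f(x,z,u)$, $\ep\dot z=g(x,z,u)$ under a policy $u=\pi(x,z)$ gives a single-valued $F$. Set-valued maps also account for bounded exogenous inputs. Our only standing requirement is the following.

\begin{assumption}\label{ass:F}
The map $F$ has nonempty values and maps bounded sets to bounded sets.
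\end{assumption}

\subsection{Robust Safety}

For $\delta\ge0$, we allow errors of size $\delta$ in both the state and the velocity (cf.~\cite{maghenemkaraki}), namely
\begin{align}\label{eq:pert}
(\dot x,\ep\dot z)\in F_\delta(\xi):=F(\xi+\delta\B)+\delta\B .
\end{align}
We repeatedly use the implication
\begin{align}\label{eq:shift}
v\in F_a(\xi),\quad\|\xi'-\xi\|\le b,\quad\|v'-v\|\le b\quad\Longrightarrow\quad v'\in F_{a+b}(\xi').
\end{align}
The safety specification is an open set $\cS\subseteq\R^n\times\R^p$, which may constrain both states.

\begin{definition}[Robust Safety]\label{def:safe}
Let $\cK$ and $\cQ$ be nonempty compact sets. The system is \emph{$(\ep,\delta)$-safe from $\cK$ in $\cQ$} if every solution of~\eqref{eq:pert} starting in $\cK$ remains in $\cQ$. The set $\cK$ is \emph{robustly safe} if there exist $\delta>0$ and a compact set $\cQ\subset\cS$ such that this holds for all sufficiently small $\ep$. We denote by $\cR$ the set of all $\xi$ such that $\{\xi\}$ is robustly safe.
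\end{definition}

Our goals are to characterize robust safety by pointwise inequalities, to recover $\cR$ by invariant sets, and to quantify how small $\ep$ has to be.

\subsection{Composite Certificates}

In general, \eqref{eq:sys} has no reduced-order model. We replace the reduced-order CBF and the boundary-layer Lyapunov function with the following pair.

\begin{definition}[Composite Certificate]\label{def:cert}
A pair $(H,\chi)$ of continuously differentiable real functions on $\R^n\times\R^p$ is a \emph{composite certificate with margin $\delta$} if $\cC:=\{\xi\mid H(\xi)\ge0\}$ is nonempty and compact, $\chi<0$ on $\cC$, and there exist $\gamma,\eta>0$ such that
\begin{subequations}\label{eq:cert}
\begin{align}
\nabla_zH(\xi)\T v_z&\ge0,\label{eq:C1}\\
\nabla_xH(\xi)\T v_x+\nabla_z\chi(\xi)\T v_z&\ge-\gamma H(\xi)+\eta,\label{eq:C2}
\end{align}
\end{subequations}
for all $\xi\in\cC$ and $v\in F_\delta(\xi)$.
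\end{definition}

The inequalities~\eqref{eq:cert} are linear in $(H,\chi)$ and do not involve $\ep$. By~\eqref{eq:C1}, the fast motion cannot decrease $H$. By~\eqref{eq:C2}, the slow motion satisfies a barrier inequality on average, and the corrector $\chi$ absorbs its instantaneous violations. Both inequalities pass to the closed convex hull of $F_\delta(\xi)$, so for $\delta>0$ they also cover Filippov solutions. To each certificate we associate
\begin{align}\label{eq:Ceps}
V_\ep:=H+\ep\chi,\qquad
\cC_\ep:=\{\xi\in\cC\mid V_\ep(\xi)\ge0\},\qquad
\bar\ep:=\frac{\eta}{\sup_{\xi\in\cC,\,v\in F_\delta(\xi)}\big(\gamma|\chi(\xi)|+|\nabla_x\chi(\xi)||v_x|\big)}>0 .
\end{align}

\begin{lemma}\label{lem:lift}
Let Assumption~\ref{ass:F} hold and let $(H,\chi)$ be a composite certificate with margin $\delta$. Then $\cC_\ep$ is forward invariant for~\eqref{eq:pert} for all $\ep\in(0,\bar\ep]$. The sets $\cC_\ep$ lie in $\{H>0\}$, grow as $\ep$ decreases, and eventually contain any compact subset of $\{H>0\}$.
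\end{lemma}

\begin{IEEEproof}
The last claims hold because $\chi$ is negative and bounded on $\cC$. For $\xi\in\cC$, $v\in F_\delta(\xi)$, and $\ep\le\bar\ep$, the conditions~\eqref{eq:cert} give
\begin{align*}
\nabla_xV_\ep\T v_x+\ep^{-1}\nabla_zV_\ep\T v_z\ge-\gamma V_\ep+\eta+\ep\big(\gamma\chi+\nabla_x\chi\T v_x\big)\ge-\gamma V_\ep .
\end{align*}
Hence, Lemma~\ref{lem:inv} applies with $\cO=\{H>0\}$.
\end{IEEEproof}

\section{Motivating Scenarios}\label{sec:scenarios}

We outline a physical and an algorithmic interconnection that fit~\eqref{eq:sys} but have no globally stable fast equilibrium.

\subsection{Plants with Oscillating Actuation}

A resonant drive, a dither generator, or a rhythmic gait generator operates on a limit cycle by design. The barrier inequality for the plant may then fail during part of every cycle. Moreover, the subsystem may have other regimes, such as a stall, in which the plant is unsafe. A certificate must average over the intended cycle and exclude the other regimes. These are the tasks of $\chi$ and $H$, respectively.

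\subsection{Plants with Nonconvex Safety Algorithms}

Let the input of a plant be generated by a gradient flow, namely
\begin{align*}
\dot x=f(x,z),\qquad\ep\dot z=-\nabla_z\Psi(x,z),
\end{align*}
where $\Psi$ penalizes constraint violations. In obstacle avoidance, $\Psi$ is typically nonconvex, with one local minimizer for each way around an obstacle. Minimizers appear and vanish as $x$ moves, so the input selected by the algorithm depends on its history. It is then unclear whether a design validated at one solver speed remains safe on a faster processor.

\section{Robust Safety under Timescale Separation: Main Results}\label{sec:main}

Our first result turns safety at a single value of $\ep$ into a certificate for a whole interval of values.

\begin{theorem}\label{th:threshold}
There exists $c\in(0,1]$, depending only on $n$ and $p$, with the following property. Let Assumption~\ref{ass:F} hold, let $\delta\in(0,1]$, and let $\cK\subseteq\cQ$ be nonempty compact sets. Let $R,M\ge1$ satisfy $|z|\le R$ on $\cQ$ and $|v_x|\le M$ for all $v\in F_\delta(\cQ+\delta\B)$, and define
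\begin{align}\label{eq:star}
\ep^\star:=\frac{c\,\delta^{p+2}}{M^2R^p}.
\end{align}
If the system is $(\ep_0,\delta)$-safe from $\cK$ in $\cQ$ for one $\ep_0\in(0,\ep^\star]$, then the following statements hold.
\begin{enumerate}
\item \textbf{Existence of a certificate.} There is a $C^\infty$ composite certificate with margin $\delta/4$ such that
\begin{align*}
\bar\ep\ge\ep^\star,\qquad\cK\subseteq\cC_{\ep^\star}\subseteq\cC\subseteq\cQ+\tfrac{\delta}{2}\B .
\end{align*}
\item \textbf{Safety below the threshold.} The system is $(\ep,\delta/4)$-safe from $\cK$ in $\cQ+\frac\delta2\B$ for every $\ep\in(0,\ep^\star]$.
\end{enumerate}
\end{theorem}

The threshold~\eqref{eq:star} involves no convergence rate and no Lipschitz constant. Since $\ep$ may be smaller or larger than $\ep_0$, the theorem has two uses. A single verification at $\ep_0=\ep^\star$, by any method, covers all faster implementations. Conversely, a system known to be safe with margin $\delta$ only for unspecified small values of $\ep$ is already safe at $\ep^\star$, in the sense of the second statement. In particular, below $\ep^\star$ the maximal safe sets at different values of $\ep$ contain each other, up to the stated changes in $\delta$ and $\cQ$.

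The next result shows that composite certificates capture robust safety exactly.

\begin{theorem}\label{th:converse}
Let Assumption~\ref{ass:F} hold and let $\cS$ be open.
\begin{enumerate}
\item \textbf{Characterization.} For a nonempty compact set $\cK$, the following are equivalent:
\begin{itemize}
\item[(a)] $\cK$ is robustly safe;
\item[(b)] for some $\delta>0$, some compact $\cQ\subset\cS$, and some sequence $\ep_k\to0^+$, the system is $(\ep_k,\delta)$-safe from $\cK$ in $\cQ$ for all $k$;
\item[(c)] there is a composite certificate with positive margin such that $H>0$ on $\cK$ and $\cC\subset\cS$.
\end{itemize}
In (c), the functions $H$ and $\chi$ can be taken $C^\infty$.
\item \textbf{Forward invariance, nesting, and recovery.} There are sets $\cCf(\ep)\subset\cS$, $\ep>0$, each a finite (possibly empty) union of certified sets as in~\eqref{eq:Ceps}, that are forward invariant for~\eqref{eq:sys} and satisfy
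\begin{align*}
\cCf(\ep_2)\subseteq\cCf(\ep_1)\quad\text{for all }\ep_1\le\ep_2,\qquad\bigcup_{\ep>0}\cCf(\ep)=\cR .
\end{align*}
The set $\cR$ is open, and each of its compact subsets lies in $\cCf(\ep)$ for all sufficiently small $\ep$.
\end{enumerate}
\end{theorem}

Finally, the exponent in~\eqref{eq:star} cannot be lowered, even for smooth differential equations with a fixed Lipschitz constant.

\begin{theorem}\label{th:sharp}
Let $n=3$ and $p\ge2$. There exists $C>0$, depending only on $p$, such that for every sufficiently small $\delta>0$ there are a smooth single-valued $F$, bounded by $C$ and $C$-Lipschitz, a compact set $\cQ\subseteq C\B$, and a point $\xi_0\in\cQ$ with the following properties.
\begin{enumerate}
\item The system is $(\ep,\delta)$-safe from $\{\xi_0\}$ in $\cQ$ for all $\ep\le\delta^{p+2}/C$.
\item For some $\ep\le C\delta^{p+2}$, the solution of the unperturbed system~\eqref{eq:sys} from $\xi_0$ leaves $\cQ+\B$.
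\end{enumerate}
\end{theorem}

Theorem~\ref{th:threshold} is proved in Appendices~\ref{app:one}--\ref{app:three}, and Theorems~\ref{th:converse} and~\ref{th:sharp} in Appendices~\ref{app:converse} and~\ref{app:sharp}.

The exponent has a simple origin. Under perturbations of size $\delta$, the fast state has about $N=(R/\delta)^p$ distinguishable values. With the slow state frozen, any fast trajectory therefore splits into loops and at most $N$ further steps. Safety at $\ep_0$ forces every loop to be safe on average, and this property does not involve $\ep_0$. The further steps displace the slow state by about $\ep N$. This cost is incurred again whenever the slow state moves by $\delta$, so it amounts to a velocity error of order $\ep N/\delta$. The margin absorbs this error when $\ep N/\delta\lesssim\delta$.

\subsection{Interpretation of the Results}

Consider the toy system
\begin{align}\label{eq:toy}
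\dot x=(1-2|z|^2+4z_1)x,\qquad\ep\dot z=Jz+(1-|z|^2)z,
\end{align}
with $x\in\R$, $z\in\R^2$, and $\cS=\{|x|<1\}$. The only fast equilibrium is $z=0$, and it gives the unsafe reduced model $\dot x=x$. On the limit cycle $|z|=1$, the growth rate of $x$ ranges over $[-5,3]$ and has mean $-1$.

\paragraph{\textbf{An explicit certificate}}
Set $r:=|z|^2$ and fix $a\in(0,1)$. Let $\psi$ be smooth, zero near $1$, nonincreasing on $[0,1]$, nondecreasing and unbounded on $[1,\infty)$, with $\psi(0)>1$. Define
\begin{align*}
H=a^2-x^2-\psi(r),\qquad\chi=8x^2z_2-k(1-r)^2-k .
\end{align*}
On $\cC$, the variable $r$ is bounded and bounded away from zero. Condition~\eqref{eq:C1} holds with a positive margin, because the fast flow moves $r$ strictly toward $1$ on the support of $\psi'$. Along the nominal dynamics,
\begin{align*}
\nabla_xH\T v_x+\nabla_z\chi\T v_z+H=a^2+(4r-3)x^2+8x^2(1-r)z_2-\psi(r)+4kr(1-r)^2 .
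\end{align*}
The right-hand side is at least $a^2$ for $r=1$. By compactness, it is positive on $\cC$ for large $k$, and then~\eqref{eq:C2} holds with a positive margin. Also, $\chi<0$ on $\cC$ for large $k$. By varying $a$ and $\psi$, we certify every point with $|x|<1$ and $z\ne0$. Points with $z=0$ are not robustly safe, so $\cR=\{|x|<1,\ z\neq0\}$.

\paragraph{\textbf{Both terms are needed}}
No function of $x$ alone describes this set, so $H$ must depend on $z$. The corrector cannot be constant either. Indeed, by~\eqref{eq:C1}, $H$ is constant on each circle $\{x\}\times\{|z|=1\}$ on which it takes a positive value. At an endpoint $x$ of a maximal interval of such circles, $H=0$ and $\nabla_xH$ is constant on the circle. With a constant $\chi$, condition~\eqref{eq:C2} would fail where $z_1=1/4$.

\paragraph{\textbf{Relation to reduced-order certificates}}
Let $F=(f,g)$ be continuous and let $g(x,\zeq(x))=0$ for a continuously differentiable map $\zeq$ on $\R^n$. The work in~\cite{source} assumes a reduced-order CBF $h$ with a strict margin and a boundary-layer Lyapunov function $U=U(z-\zeq(x))$. In that case, $H=h-\psi(U)$ and $\chi=-1-kU$ form a certificate with positive margin, by the compactness argument above. Here $\psi$ is smooth, nondecreasing, unbounded, and zero near $0$, and $k$ is large.

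Conversely, given any certificate with positive margin, set $h(x):=H(x,\zeq(x))$. At the equilibrium, $v_z$ ranges over a ball centered at zero, so~\eqref{eq:C1} forces $\nabla_zH=0$. Then~\eqref{eq:C2} with $v_z=0$ gives
\begin{align*}
\nabla h(x)\T f(x,\zeq(x))\ge-\gamma h(x)+\eta\quad\text{whenever }h(x)\ge0 .
\end{align*}
If the equilibrium attracts all frozen fast solutions, \eqref{eq:C1} also shows that $H(x,z)>0$ implies $h(x)>0$. By Theorem~\ref{th:converse}, the strict reduced-order inequality assumed in~\cite{source} is therefore necessary for robust safety.

\paragraph{\textbf{Robustness cannot be omitted}}
The solution of $\dot x=1-x$, $\ep\dot z=(1-x)Jz$ from $x=0$, $z=(1,0)$ satisfies $z=(\cos(x/\ep),\sin(x/\ep))$. It avoids the closed set $\{x=1/2,\ z_1\le0\}$ if and only if $\cos(1/(2\ep))>0$. Thus, for $\delta=0$, safe and unsafe values of $\ep$ can alternate infinitely often as $\ep\to0^+$.

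\section{Safe Controller Synthesis}\label{sec:synthesis}

We now leave the controller free and consider
\begin{align}\label{eq:ctrl}
\dot x=f(x,z,u)+w_x,\qquad\ep\dot z=g(x,z,u)+w_z,\qquad u\in\cU,
\end{align}
where $w=(w_x,w_z)$ is a measurable disturbance.

\begin{assumption}\label{ass:ctrl}
The set $\cU$ is compact. For some $L,M\ge1$, the map $(f,g)$ is continuous, bounded by $M$, and $L$-Lipschitz in $\xi$ uniformly in $u$, with respect to $\|\cdot\|$.
\end{assumption}

A \emph{causal controller} assigns a measurable input to each initial state and disturbance, in such a way that disturbances that agree on $[0,t]$ yield inputs that agree on $[0,t]$. It may have memory, be discontinuous, and be tuned to one value of $\ep$. Hence, Theorem~\ref{th:threshold} does not apply to the resulting closed loop.

\begin{theorem}\label{th:synthesis}
Let Assumption~\ref{ass:ctrl} hold and let $\cK\subseteq\cQ$ be nonempty compact sets with $|z|\le R$ on $\cQ$. There exists $c'>0$, depending only on $p,L,M,R$, such that the following holds for all $\delta\in(0,1]$, with $\ep^\dagger:=c'\delta^{p+3}$.

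Suppose that, for one $\ep_0\in(0,\ep^\dagger]$, some causal controller keeps the solutions of~\eqref{eq:ctrl} from $\cK$ in $\cQ$ whenever $\|w(t)\|\le\delta$ for all $t$. Then there is a sampled-data state feedback controller that, for every $\ep\in(0,\ep^\dagger]$, keeps the solutions from $\cK$ in $\cQ+\delta\B$ whenever $\|w(t)\|\le\delta/32$ for all $t$. This controller has one memory variable in $\R^n$. Written in the fast time $t/\ep$, it has sampling period $1/(32L)$ and does not depend on $\ep$.
\end{theorem}

The proof is in Appendix~\ref{app:synthesis}. At each sample, the controller selects the input waveform for the next period, and its safety is again certified by a function that is affine in $\ep$. Thus, below $\ep^\dagger$, redesigning the controller for each $\ep$ gains nothing beyond the stated changes in $\delta$ and $\cQ$. By Theorem~\ref{th:sharp}, with $\cU$ a singleton, the optimal exponent for $p\ge2$ lies between $p+2$ and $p+3$.

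\section{Conclusions}

For locally bounded dynamics, we showed that robust safety in compact sets under timescale separation is equivalent to the existence of a smooth certificate $H+\ep\chi$, and that the certified sets exhaust the largest robustly safe region. A timescale parameter of order $\delta^{p+2}$ always suffices, and this order is optimal for $p\ge2$. For bounded Lipschitz control systems, one controller serves all parameters below a threshold of order $\delta^{p+3}$. These are worst-case thresholds, and strongly contracting fast dynamics admit much larger ones. The constructions start from reachable sets, so computing the certificates efficiently remains open, as does the optimal exponent for synthesis.

\appendix

\subsection{Proof of Theorem~\ref{th:threshold}. Part I: A Smooth Inequality at $\ep_0$}\label{app:one}

Set $\sigma:=\delta/16$ and note that $\ep_0\le1$. The constants $c_1,c_2,c_3$ below depend only on $n$ and $p$. Let $\cA$ be the set of states reached from $\cK$ by solutions of~\eqref{eq:pert} with $\ep=\ep_0$. It is forward invariant for that system, and $\cK\subseteq\cA\subseteq\cQ$. Define
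\begin{align*}
d(\xi):=\inf_{\hat\xi\in\cA}\|\xi-\hat\xi\|,\qquad D:=\min\{d,8\sigma\},\qquad
\omega(\xi):=\begin{cases}d(\xi)&\text{if }d(\xi)<8\sigma\\0&\text{otherwise.}\end{cases}
\end{align*}
Fix $\xi$ and $v\in F_{8\sigma}(\xi)$, and let $\bar v:=(v_x,v_z/\ep_0)$. We claim that, for all small $t>0$,
\begin{align}\label{eq:dini}
D(\xi+t\bar v)\le D(\xi)-t\,\omega(\xi).
\end{align}
This is clear if $d(\xi)\ge8\sigma$. Otherwise, fix $r\in(d(\xi),8\sigma)$, take any $\hat\xi\in\cA$ with $\|\xi-\hat\xi\|\le r$, and consider
\begin{align*}
\hat\xi(t):=\hat\xi+t(\bar v+\xi-\hat\xi).
\end{align*}
This path stays within $8\sigma$ of $\xi$ on an interval $[0,t_0]\subseteq[0,1]$ that does not depend on $\hat\xi$. Since $\ep_0\le1$, its scaled velocity $(\dot{\hat x},\ep_0\dot{\hat z})$ is within $8\sigma$ of $v$. By~\eqref{eq:shift}, the path solves~\eqref{eq:pert}, so it stays in $\cA$. Hence, $d(\xi+t\bar v)\le(1-t)\|\xi-\hat\xi\|$, and the infimum over $\hat\xi$ gives~\eqref{eq:dini}.

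Let $\rho$ be a smooth probability density supported in $\sigma\B$ with $\int|\nabla_x\rho|\le c_1/\sigma$, and set
\begin{align*}
\bar D:=D*\rho,\qquad\bar\omega:=\omega*\rho,\qquad\phi:=\bar D/\ep_0,\qquad\ell(\xi,v):=\nabla_x\bar D(\xi)\T v_x+\bar\omega(\xi).
\end{align*}
The function $D$ is $1$-Lipschitz, hence differentiable almost everywhere. If $v\in F_{7\sigma}(\xi)$, then $v\in F_{8\sigma}(\xi')$ for all $\xi'\in\xi+\sigma\B$. Thus,~\eqref{eq:dini} gives $\nabla D\T\bar v+\omega\le0$ almost everywhere on that ball. Averaging against $\rho$ yields the first inequality in
\begin{align}\label{eq:basic}
\nabla_z\phi(\xi)\T v_z+\ell(\xi,v)\le0,\qquad|\ell(\xi,v)|\le2M,\qquad\text{for all }\xi\text{ and all }v\in F_{7\sigma}(\xi).
\end{align}
For the second one, note that $\ell(\xi,v)=0$ if $d(\xi)>9\sigma$. Otherwise, $\xi\in\cQ+\delta\B$ and $|\ell(\xi,v)|\le M+8\sigma\le2M$.

\subsection{Proof of Theorem~\ref{th:threshold}. Part II: Bounds along Frozen Fast Paths}\label{app:two}

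A \emph{fast path of level $a$} from $\xi=(x,z)$ is a piecewise constant function $v:[0,T]\to\R^n\times\R^p$, with $T\ge0$, such that $z(\tau):=z+\int_0^\tau v_z$ satisfies $v(\tau)\in F_a(x,z(\tau))$ for all but finitely many $\tau$. Note that $x$ is frozen. The path is \emph{admissible} if it has some level $a<6\sigma$. We write $\phi(\tau)$ and $\ell(\tau)$ for the values along the path. By~\eqref{eq:basic}, every path of level $7\sigma$ satisfies
\begin{align}\label{eq:path}
\phi(\tau_2)-\phi(\tau_1)\le-\int_{\tau_1}^{\tau_2}\ell\,d\tau\le2M(\tau_2-\tau_1),\qquad\tau_1\le\tau_2 .
\end{align}
Partition $\R^p$ into $N\le c_2(R/\delta)^p$ cells: the outer cell $\{|z|>R+1\}$ and cells of diameter at most $\sigma$. On the outer cell, $d>1$, so $\phi$ is constant. The point of the next lemma is that its bound depends on neither $T$ nor $\ep_0$.

\begin{lemma}\label{lem:loops}
With $\Lambda:=2M(3N+1)$, every admissible path satisfies
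\begin{align*}
\phi(T)-\phi(0)\le\Lambda,\qquad\int_0^T\ell\,d\tau\le\Lambda .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $i,j\in[1,T]$ be integers, in either order, such that $z(i)$ and $z(j)$ lie in the same cell. We claim that
\begin{align}\label{eq:steer}
\phi(j)\le\phi(i-1)+2M .
\end{align}
For the outer cell, this follows from $\phi(j)=\phi(i)$ and~\eqref{eq:path}. For any other cell, add the constant $z(j)-z(i)$ to $v_z$ on $[i-1,i]$. The state and the velocity change by at most $\sigma$, so by~\eqref{eq:shift} the modified piece has level $7\sigma$. It joins $z(i-1)$ to $z(j)$ in unit time, and~\eqref{eq:path} gives~\eqref{eq:steer}.

Now let $i\le j$. If $j\ge i+2$, then~\eqref{eq:path} and~\eqref{eq:steer}, with $i$ and $j$ exchanged, give $\int_i^{j-1}\ell\le\phi(i)-\phi(j-1)\le2M$. Since $|\ell|\le2M$, in all cases we obtain
\begin{align}\label{eq:block}
\phi(j)-\phi(i-1)\le6M,\qquad\int_{i-1}^j\ell\,d\tau\le6M .
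\end{align}
Set $j_0:=0$. While $j_k+1\le T$, let $j_{k+1}$ be the largest integer in $[1,T]$ at which the path is in the cell of $z(j_k+1)$. Different steps use different cells, so there are at most $N$ steps. Each interval $[j_k,j_{k+1}]$ satisfies~\eqref{eq:block}, and the remaining interval has length less than one. Summing the bounds concludes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:threshold}. Part III: Construction of the Certificate}\label{app:three}

Taking suprema over all admissible paths from $\xi$, including the one with $T=0$, we define
\begin{align*}
m(\xi):=\sup\bar D(x,z(T)),\qquad b(\xi):=\sup\int_0^T\ell\,d\tau .
\end{align*}
By Lemma~\ref{lem:loops},
\begin{align}\label{eq:mb}
0\le m-\bar D\le\ep_0\Lambda,\qquad0\le b\le\Lambda .
\end{align}
Since admissibility is defined by a strict inequality, a function $v(\cdot)$ that is admissible from $\xi$ is admissible from all nearby points. Hence, $m$ and $b$ are lower semicontinuous, and thus measurable.

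If $v\in F_{5\sigma}(\xi)$ and $\tau|v_z|<\sigma$, the constant path $v$ on $[0,\tau]$ is admissible. By concatenating it with any admissible path from its endpoint, we get
\begin{align*}
m(x,z+\tau v_z)\le m(\xi),\qquad b(x,z+\tau v_z)+\int_0^\tau\ell\big((x,z+sv_z),v\big)\,ds\le b(\xi).
\end{align*}
If $v\in F_{4\sigma}(\xi)$, these inequalities hold with the same $v$ at every point of $\xi+\sigma\B$. Averaging against $\rho$ and differentiating at $\tau=0$ gives, at $\xi$,
\begin{subequations}
\begin{align}
\nabla_z(m*\rho)\T v_z&\le0,\label{eq:mono}\\
\nabla_z(b*\rho)\T v_z+\nabla_x(\bar D*\rho)\T v_x+\bar\omega*\rho&\le0 .\label{eq:sub}
\end{align}
\end{subequations}
We define the $C^\infty$ functions
\begin{align*}
H:=3\sigma-m*\rho,\qquad\chi:=-1-b*\rho,\qquad E:=(m-\bar D)*\rho,
\end{align*}
so that $H=3\sigma-\bar D*\rho-E$. By~\eqref{eq:mb},
\begin{align}\label{eq:sizes}
0\le E\le\ep_0\Lambda,\qquad|\nabla_xE|\le\frac{c_1\ep_0\Lambda}{\sigma},\qquad-2\Lambda\le\chi<0,\qquad|\nabla_x\chi|\le\frac{c_1\Lambda}{\sigma}.
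\end{align}
Let $\Theta:=\Lambda(2+c_1M/\sigma)\le c_3M^2R^p\delta^{-p-1}$. The choice $c:=\min\{1,1/(32c_3)\}$ ensures that
\begin{align}\label{eq:theta}
\ep^\star\Theta\le\sigma/2 .
\end{align}

We now check Definition~\ref{def:cert} with margin $4\sigma=\delta/4$. Condition~\eqref{eq:C1} is~\eqref{eq:mono}. Since $|\bar D*\rho-D|\le2\sigma$, every $\xi\in\cC$ satisfies $d(\xi)\le5\sigma$. Thus, $\cC$ is a compact subset of $\cQ+\frac\delta2\B$. Moreover, $d\le7\sigma$ on $\xi+2\sigma\B$, so $\omega=D$ on that ball and $\bar\omega*\rho=\bar D*\rho$ at $\xi$. Therefore, for $\xi\in\cC$ and $v\in F_{4\sigma}(\xi)$,
\begin{align*}
\nabla_xH\T v_x+\nabla_z\chi\T v_z\stackrel{(a)}{\ge}\bar D*\rho-\nabla_xE\T v_x=-H+3\sigma-E-\nabla_xE\T v_x\stackrel{(b)}{\ge}-H+2\sigma,
\end{align*}
where $(a)$ follows from~\eqref{eq:sub} and $(b)$ from~\eqref{eq:sizes} and~\eqref{eq:theta}. This is~\eqref{eq:C2} with $\gamma=1$ and $\eta=2\sigma$. By~\eqref{eq:Ceps} and~\eqref{eq:sizes}, $\bar\ep\ge2\sigma/\Theta\ge\ep^\star$. On $\cK$ we have $D=0$, and hence
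\begin{align*}
H+\ep^\star\chi\ge\sigma-3\ep^\star\Lambda\ge\sigma-\tfrac32\ep^\star\Theta>0 .
\end{align*}
Thus, $\cK\subseteq\cC_{\ep^\star}$, which proves the first statement. The second one follows from Lemma~\ref{lem:lift}.

\subsection{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Clearly, (a) implies (b). Assume (b), and decrease $\delta$ so that $\delta\le1$ and $\cQ+\delta\B\subset\cS$. By Assumption~\ref{ass:F}, the constants $M$ and $R$ of Theorem~\ref{th:threshold} exist, and $\ep_k\le\ep^\star$ for large $k$. Hence, that theorem gives (c) with smooth functions. Finally, (c) implies (a) by Lemma~\ref{lem:lift}, with $\cQ=\cC$.

By this equivalence, $\cR$ is the union of the open sets $\{H>0\}$ over all certificates with positive margin and $\cC\subset\cS$. Countably many of them, say $(H_i,\chi_i)$ with $i\ge1$, have the same union. Let $\cC^i_\ep$ and $\bar\ep_i$ be given by~\eqref{eq:Ceps}, and set
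\begin{align*}
\cCf(\ep):=\bigcup\big\{\cC^i_\ep\ \big|\ i\le1/\ep,\ \ep\le\bar\ep_i\big\}\subseteq\cR .
\end{align*}
By Lemma~\ref{lem:lift}, these sets are forward invariant and nested. A compact subset of $\cR$ is a finite union of compact sets, each contained in some $\{H_i>0\}$. By Lemma~\ref{lem:lift} again, it lies in $\cCf(\ep)$ for all small $\ep$. Applying this to singletons shows that the union is $\cR$.

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

The fast state will run along a long closed track. Two gates, opened alternately by a slow clock, allow one lap per clock period, and each lap pushes a slow variable upward. Throughout, $k$ is a large integer and all constants depend only on $p$.

\emph{The track.} Since $p\ge2$, the grid $\lambda\{1,\dots,2k\}^p$ has a Hamiltonian cycle along its edges. Round each corner, within distance $\lambda/4$ of the vertex, with one fixed smooth template scaled by $\lambda$. We obtain a smooth embedded closed curve $\Gamma$, parameterized by arc length $s\in\R/P\mathbb{Z}$, whose length $P$ lies between two constant multiples of $k^p$. Only finitely many local shapes occur, so the normal injectivity radius of $\Gamma$ is at least a fixed multiple of $\lambda$. Fix $\lambda\ge100$ so that this radius exceeds $4$. Then $|\Gamma''|\le1/4$, and
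\begin{align*}
kz=\Gamma(s)+\nu,\qquad\nu\perp\Gamma'(s),\qquad|\nu|<4,
\end{align*}
defines smooth coordinates $(s,\nu)$. Let $\beta:\R^p\to[0,1]$ be a translate of a fixed smooth function, equal to $0$ within distance $1$ of $\Gamma(0)/k$ and to $1$ beyond distance $2$. The curve $\Gamma/k$ fills a cube of side about $2\lambda$ evenly, so $\beta=1$ on at least half of its length.

\emph{The gates.} Let $a:[-1,1]\times\R/P\mathbb{Z}\to[-1,1]$ be smooth, with derivatives bounded independently of $k$, such that
\begin{itemize}
\item $a(\theta,s)=1$ if $s\notin(1,4)\cup(5,8)$, or if $s\in(1,4)$ and $\theta\ge3/4$, or if $s\in(5,8)$ and $\theta\le-3/4$;
\item $a(\theta,s)=-1$ if $s\in[2,3]$ and $\theta\le1/2$, or if $s\in[6,7]$ and $\theta\ge-1/2$.
\end{itemize}

\emph{The system.} Write $x=(y,x_3)$ with $y\in\R^2$, let $\varphi$ be the polar angle of $y$, and set $\theta:=\cos(k\varphi)$. For $1/4\le|y|\le3$, $|x_3|\le3$, and $|\nu|\le2$, let
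\begin{align*}
\dot y=Jy+(1-|y|^2)y,\qquad\dot x_3=\beta(z)-\frac{x_3}{k},\qquad\ep\dot z=\frac1k\big(a(\theta,s)\Gamma'(s)-\nu\big).
\end{align*}
The derivatives of $\theta$, $s$, and $\nu$ with respect to $(x,z)$ are of order $k$, which is offset by the factor $1/k$. Multiplying the slow field by a cutoff in $x$, and the fast field by cutoffs in $y$ and $\nu$, we thus obtain a globally defined smooth $F$ whose bound and Lipschitz constant $L$ do not depend on $k$. Set
\begin{align*}
\cQ:=\{1/2\le|y|\le2,\ |x_3|\le1,\ |\nu|\le1\},\qquad\xi_0:=\big((1,0,0),\Gamma(0)/k\big),\qquad k:=\Big\lfloor\frac{1}{4(L+1)\delta}\Big\rfloor .
\end{align*}
Then $F_\delta(\xi)\subseteq F(\xi)+\frac1{4k}\B$, and $1/(Pk^2)$ lies between two constant multiples of $\delta^{p+2}$.

\emph{Safety for $\ep\le1/(32Pk^2)$.} Consider a solution of~\eqref{eq:pert} from $\xi_0$. The velocity of $y$ points strictly into the annulus on its boundary, and $|\dot\theta|\le2k$. For some $e(t)$ with $|e|\le1/4$,
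\begin{align*}
\frac{\ep}{2}\frac{d}{dt}|\nu|^2=-|\nu|^2+\nu\T e,\qquad\ep\dot s=\frac{a(\theta,s)+e\T\Gamma'(s)}{1-\nu\T\Gamma''(s)} .
\end{align*}
Hence, $|\nu|\le1$ is preserved, $\ep\dot s\ge1/2$ where $a=1$, and $\dot s<0$ where $a=-1$. Lift $s$ to $\R$. Each stretch $[jP+8,(j+1)P+1]$ is traversed at most once, in time at most $2\ep P$, and $\beta=0$ outside these stretches. Between two traversals, $s$ passes both gates, so $\theta$ takes a value above $1/2$ and a value below $-1/2$. This takes time at least $1/(2k)$. Consequently, $\int\beta\,dt\le4\ep P$ on every interval of length $1/(2k)$. Variation of constants gives
\begin{align*}
-\frac14\le x_3(t)\le\frac14+\frac{4\ep P}{1-\exp(-1/(2k^2))}\le\frac14+16\ep Pk^2\le\frac34,
\end{align*}
so the solution remains in $\cQ$.

\emph{Failure for $\ep=50/(Pk^2)$.} Suppose that the unperturbed solution from $\xi_0$ remains in $\cQ+\B$, so that $|x_3|\le2$. It satisfies $\nu=0$, $\theta=\cos(kt)$, and $\ep\dot s=a(\theta,s)$. The windows $\{\theta\ge3/4\}$ and $\{\theta\le-3/4\}$ alternate, and each one lasts more than $1/(2k)\ge\ep P$ for $k\ge100$.

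During the first window, $s$ reaches $5$, and it stays in $[5,6]$ while $\theta\ge-1/2$. By the end of the second window, it has reached $P+1$, and it stays in $[P+1,P+2]$ until $\theta$ exceeds $1/2$. At the end of the third window, it lies in $[P+5,P+6]$. By induction, one stretch is traversed at speed $1/\ep$ between the ends $t_j$ and $t_{j+1}=t_j+2\pi/k$ of consecutive windows $\{\theta\ge3/4\}$. Therefore,
\begin{align*}
x_3(t_{j+1})\ge\exp(-2\pi/k^2)\big(x_3(t_j)+\ep P/2\big),\qquad
\liminf_{j\to\infty}x_3(t_j)\ge\frac{25/k^2}{\exp(2\pi/k^2)-1}>3
\end{align*}
for large $k$, which is a contradiction.

\subsection{Proof of Theorem~\ref{th:synthesis}}\label{app:synthesis}

The constants in $O(\cdot)$ depend only on $p,L,M,R$, and $c'\le1$ is taken small in terms of them. Let $\cW$ be the set of states reached from $\cK$ under the given controller, at $\ep_0$, over all disturbances bounded by $\delta$. Then $\cK\subseteq\cW\subseteq\cQ$. By causality, for every state in $\cW$ and every constant disturbance in $\delta\B$, some input keeps the solution of~\eqref{eq:ctrl} at $\ep_0$ in $\cW$.

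\emph{A family of finite graphs.} Set $T:=1/(32L)$ and $r:=T\delta$. Choose a set $\cZ\subset\R^p$ of $N=O(\delta^{-p})$ nodes such that every $z$ with $|z|\le R+1$ is within $r/4$ of a node. For $q\in\cZ$ and $y\in\R^n$, define
\begin{align*}
\cW_q:=\{\hat x\mid(\hat x,\hat z)\in\cW\text{ for some }\hat z\text{ with }|\hat z-q|\le r\},\qquad D_y(q):=\inf_{\hat x\in\cW_q}|y-\hat x|^2,
\end{align*}
with $\inf\emptyset=\infty$. We call $q$ \emph{active} for $y$ if $D_y(q)\le r^2/8$. For each active pair, fix $(\hat x_0,\hat z_0)\in\cW$ with $|\hat z_0-q|\le r$ such that $\nu:=y-\hat x_0$ satisfies
\begin{align*}
D_y(q)\le|\nu|^2\le D_y(q)+\ep_0^2\le r^2/4 .
\end{align*}
The constant disturbance $(\nu,q-\hat z_0)/T$ lies in $\delta\B$. Fix an input $u_{y,q}:[0,T]\to\cU$, written in the fast time $t/\ep_0$, that keeps the corresponding solution $\hat\xi(\cdot)$ from $(\hat x_0,\hat z_0)$ in $\cW$. We call $\hat\xi$ the \emph{guide}. With $\mu:=\int_0^Tf(\hat\xi,u_{y,q})\,d\tau$, we have $|\mu|\le M$ and $\hat x(T)=\hat x_0+\ep_0(\mu+\nu)$.

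For fixed $y$, draw an edge from each active $q$ to every node $q'$ with $|q'-\hat z(T)|\le r$. Along such an edge, $\hat x(T)\in\cW_{q'}$, and hence
\begin{align}\label{eq:edge}
D_y(q')\le|\nu-\ep_0(\mu+\nu)|^2\le D_y(q)-\ep_0\ell_y(q),\qquad\ell_y(q):=2\nu\T(\mu+\nu)-\ep_0\big(1+|\mu+\nu|^2\big).
\end{align}
We give this edge the weight $\ell_y(q)$, and note that $|\ell_y(q)|\le C_0\delta$ for a constant $C_0=O(1)$. Let $m_y(q)$ be the largest value of $D_y$ at the nodes reachable from $q$, including $q$. Let $b_y(q)$ be the supremum of the total weights of the walks from $q$, including the empty walk. By~\eqref{eq:edge}, closed walks have nonpositive weight. Removing them from a walk leaves fewer than $N$ edges. Thus, with $\Lambda:=C_0N\delta$,
\begin{align}\label{eq:graph}
D_y\le m_y\le D_y+\ep_0\Lambda,\qquad0\le b_y\le\Lambda,\qquad m_y(q')\le m_y(q),\qquad b_y(q')\le b_y(q)-\ell_y(q),
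\end{align}
where the last two inequalities hold along edges. Define
\begin{align*}
B(x,q,y):=|x-y|^2+m_y(q)+\ep\,b_y(q),\qquad\Phi(x,q,y):=|x-y|^2+D_y(q),
\end{align*}
and $\Phi^\star(x,q):=\inf_y\Phi(x,q,y)=\frac12\inf_{\hat x\in\cW_q}|x-\hat x|^2$. With $\kappa:=2\ep^\dagger\Lambda=O(c'\delta^4)$, it holds
\begin{align}\label{eq:sandwich}
\Phi\le B\le\Phi+\kappa .
\end{align}

\emph{The controller.} The memory $y$ is initialized at $x(0)$. Every $T$ units of fast time, the controller reads $(x,z)$ and rounds $z$ to a nearest node $q$. If $\Phi(x,q,y)>\Phi^\star(x,q)+2\kappa$, it resets $y$ to a point at which $\Phi\le\Phi^\star+\kappa$. It then applies $u_{y,q}$ for one period. In the fast time $t/\ep$, this rule does not involve $\ep$.

\emph{Safety.} We show by induction that $|z|\le R+1$ and $B\le r^2/8$ at every sample. At the first one, $x(0)\in\cW_q$, so $\Phi=0$ and $B\le\kappa\le r^2/8$. Suppose that the claim holds at some sample. By~\eqref{eq:sandwich}, a reset does not increase $B$. After the reset test, $q$ is therefore active for $y$, and the input is well defined. Moreover, $a:=x-y$ satisfies $|a|\le r/\sqrt8$, and $\Phi\le\Phi^\star+2\kappa$. Since $a+\nu=x-\hat x_0$, the parallelogram law gives
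\begin{align}\label{eq:align}
\tfrac12|a-\nu|^2=|a|^2+|\nu|^2-\tfrac12|x-\hat x_0|^2\le\Phi+\ep_0^2-\Phi^\star\le2\kappa+\ep_0^2,\qquad\text{so}\quad|a-\nu|=O(\sqrt{c'}\delta^2).
\end{align}

Let $\Delta$ be the largest distance $\|\xi(\tau)-\hat\xi(\tau)\|$ between the state and the guide during the period, each in its own fast time. The slow components differ by at most $|a|+|\nu|+O(\ep^\dagger)\le r$. The fast components satisfy
\begin{align}\label{eq:track}
z(\tau)-\hat z(\tau)=(z(0)-q)+\Big(1-\frac\tau T\Big)(q-\hat z_0)+\int_0^\tau\big(g(\xi,u_{y,q})-g(\hat\xi,u_{y,q})+w_z\big)\,ds .
\end{align}
Hence, $\Delta\le r/4+r+\Delta/32+r/32$, which gives $\Delta\le2r\le\delta$. The state thus remains in $\cQ+\delta\B$ throughout the period, and $|z(T)|\le R+1$.

The integral in~\eqref{eq:track} has norm at most $3r/32$. The next node $q'$ therefore satisfies $|q'-\hat z(T)|\le r/4+r/4+3r/32\le r$, so $(q,q')$ is an edge. Similarly, $x(T)=x+\ep(\mu+e)$ with $|e|\le3r/32$. The value $B^+:=B(x(T),q',y)$ then satisfies
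\begin{align*}
\frac{B^+-B}{\ep}&\stackrel{(a)}{\le}2a\T(\mu+e)+\ep|\mu+e|^2-\ell_y(q)\\
&=2(a-\nu)\T\mu+2a\T e-2|\nu|^2+O(\ep^\dagger)\\
&\stackrel{(b)}{\le}-B+\frac{r^2}{12}+O(\sqrt{c'}\delta^2).
\end{align*}
In $(a)$ we use~\eqref{eq:graph}. In $(b)$ we use~\eqref{eq:align}, the bound $2|a||e|\le r^2/12$, and
\begin{align*}
2|\nu|^2\ge|a|^2+|\nu|^2-r|a-\nu|\ge B-\kappa-r|a-\nu| .
\end{align*}
Since $r=\delta/(32L)$, a sufficiently small $c'$ gives $B^+\le(1-\ep)B+\ep r^2/8\le r^2/8$. This completes the induction and the proof.

\begin{thebibliography}{99}

\bibitem{ames2017} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.

\bibitem{cohen2024} M. H. Cohen, T. G. Molnar, and A. D. Ames, ``Safety-critical control for autonomous systems: Control barrier functions via reduced-order models,'' \emph{Annu. Rev. Control}, vol. 57, 2024.

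\bibitem{ames2026} A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, ``Safety of layered control systems via control barrier morphisms,'' arXiv:2610.38108, 2026.

\bibitem{source} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Singular perturbations for control systems safety,'' arXiv:2611.01266, 2026.

\bibitem{sourceconf} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Safe control of feedback-interconnected systems via singular perturbations,'' arXiv:2604.02132, 2026.

\bibitem{krishnamurthy2026} P. Krishnamurthy and F. Khorrami, ``Adaptive control barrier functions for nonlinear singularly perturbed systems,'' arXiv:2611.34866, 2026.

\bibitem{dallanese2026} E. Dall'Anese, ``Local safety filters for networked systems via two-time-scale design,'' arXiv:2603.03632, 2026.

\bibitem{carnevale2026} G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.

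\bibitem{artstein1996} Z. Artstein and A. Vigodner, ``Singularly perturbed ordinary differential equations with dynamic limits,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 126, 1996.

\bibitem{teel2003} A. R. Teel, L. Moreau, and D. Ne\v{s}i\'c, ``A unified framework for input-to-state stability in systems with two time scales,'' \emph{IEEE Trans. Autom. Control}, vol. 48, no. 9, 2003.

\bibitem{alvarez2010} O. Alvarez and M. Bardi, ``Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations,'' \emph{Mem. Amer. Math. Soc.}, vol. 204, 2010.

\bibitem{wisniewski2016} R. Wisniewski and C. Sloth, ``Converse barrier certificate theorems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 5, 2016.

\bibitem{ratschan2018} S. Ratschan, ``Converse theorems for safety and barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 8, 2018.

\bibitem{liu2022} J. Liu, ``Converse barrier functions via Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 1, 2022.

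\bibitem{maghenem2022} M. Maghenem and M. Ghanbarpour, ``A converse robust-safety theorem for differential inclusions,'' arXiv:2208.11364, 2022.

\bibitem{mestres2024} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{evans1989} L. C. Evans, ``The perturbed test function method for viscosity solutions of nonlinear PDE,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 111, 1989.

\bibitem{howard1960} R. A. Howard, \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{conley1978} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.

\bibitem{mane1996} R. Ma\~n\'e, ``Generic properties and problems of minimizing measures of Lagrangian systems,'' \emph{Nonlinearity}, vol. 9, 1996.

\bibitem{richeson2008} D. Richeson and J. Wiseman, ``Chain recurrence rates and topological entropy,'' \emph{Topology Appl.}, vol. 156, 2008.

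\bibitem{zwick1996} U. Zwick and M. Paterson, ``The complexity of mean payoff games on graphs,'' \emph{Theoret. Comput. Sci.}, vol. 158, 1996.

\bibitem{krasovskii1988} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{liu2017} J. Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2017.

\bibitem{maghenemkaraki} M. Maghenem and D. Karaki, ``On a strong robust-safety notion for differential inclusions,'' arXiv:2208.12520, 2022.

\end{thebibliography}

\end{document}
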